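# Second-Order Optimal Regret with Known and Unknown Probabilistic Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic online learning with probabilistic graph feedback, under one-step and cascade triggering. Li, Chen, Wen and Leung located the optimal coefficient of $\log T$ within a factor of $4$, and general results on structured bandits identify its exact value $c^*$. We determine the next term. Consider anytime algorithms whose regret is uniformly $O(\log T/\Delta_{\min}^b)$. For every known observable graph and almost every vector of Gaussian means, their optimal regret is
$$c^*\big(\log T-(b+\tfrac12)\log\log T\big)+O(1).$$
Knowing the horizon saves a further $c^*\log\log T$. In the one-step case, not knowing the graph costs exactly $(g+o(1))\log\log T$, where $g$ is an explicit constant built from the dual prices of the exploration program. The upper bounds hold in expectation for all sub-Gaussian rewards.

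## 1 Introduction

A learner repeatedly plays one of $K$ arms with unknown reward distributions, and a feedback graph specifies which rewards each play reveals. Li, Chen, Wen and Leung (2020) introduced general probabilistic feedback graphs, whose edges are live at random. An observation travels along one live edge (the one-step case) or along any live path (the cascade case).

Their lower bound is $c_{\rm LP}\log T$, where $c_{\rm LP}$ is the value of a linear program. Their algorithms know the graph and have asymptotic regret $4c_{\rm LP}\log T$ with high probability, provided the program has a unique solution. In expectation, their bound has a further term of order $\log T\sum_i\Delta_i/p$, where $p$ is an edge probability, and they ask whether it is inherent.

General theory now gives the exact leading coefficient $c^*$. This coefficient does not show what it costs to learn the graph, or to learn how to explore it. We show that these costs appear at order $\log\log T$, and we compute them.

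1. For a known graph, we prove lower and upper bounds that agree up to an additive constant at almost every instance. They cover both triggering models and every observable graph, with or without self-loops (Theorems 3 and 5).
2. For an unknown graph, we determine the exact coefficient of $\log\log T$. It exceeds the known-graph coefficient by the constant $g$ of a second bandit problem, nested inside the exploration rounds (Theorems 4 and 6). This is tight for one-step triggering and for unstructured random feedback, and it is an upper bound for cascades.
3. We prove that, for every graph, the exploration program is nondegenerate at almost every instance (Lemma 1). This needs an argument because the same gaps determine both its objective and its constraints.

**Related work.** Graph feedback is due to Mannor and Shamir (2011). Stochastic rewards were treated by Caron et al. (2012) and Buccapatnam et al. (2014). Wu et al. (2015), Atsidakou et al. (2022) and Marinov et al. (2022) obtain the instance-optimal rate up to constant factors for deterministic observation structures. Esposito et al. (2022) study unknown probabilistic graphs with adversarial losses.

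The constant $c^*$ is that of Graves and Lai (1997). Under various conditions, Combes et al. (2017), Degenne et al. (2020), Dong and Ma (2022) and Wagenmaker and Foster (2023) attain it, or come arbitrarily close, in general models. We therefore do not claim the leading coefficient as new. These works do not identify the second term.

For ordinary bandits, Garivier et al. (2019) prove a lower bound with second term $-O(\log\log T)$, for a class of algorithms contained in our class with $b=1$. Honda and Takemura (2015) and Garivier et al. (2022) prove upper bounds with a second term of that order, without matching the coefficient.

We use several earlier ideas. The penalty $\frac12\log\log T$ for one unknown parameter goes back to Pollak (1978), and our volume argument follows Rissanen (1984). Tracking with a likelihood-ratio test comes from Wu et al. (2015) and Garivier and Kaufmann (2016). The fallback to a safe algorithm comes from Lattimore and Szepesvári (2017). The constant $g$ has the form of the bounds of Lai and Robbins (1985) and Burnetas and Katehakis (1996), and our rule for probing the graph adapts the empirical-divergence rule of Honda and Takemura (2015).

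## 2 Settings

Let $V=[K]$ with $K\ge2$. Rewards are independent across arms and rounds. Arm $i$ has a fixed $1$-sub-Gaussian distribution with mean $\theta_i\in(0,1)$, and the best arm is unique. Playing $i$ reveals the current rewards of a random set $O\subseteq V$, drawn from a law $\nu_i$ independently of the rewards and of the past. We call $\nu=(\nu_i)$ the graph and write $q_{ij}=\nu_i(j\in O)$. For a single law $\nu'$, its vector of marginals is $q(\nu')$.

**One-Step Triggering.** Each edge $(i,j)$ is live independently with probability $p_{ij}$, and $O$ is the set of live out-neighbors of $i$. Thus $q_{ij}=p_{ij}$.

**Cascade Triggering.** The set $O$ consists of the endpoints of nonempty live paths from $i$.

**Assumption 1 (observability).** For every $j$, some $q_{ij}$ is positive.

Let $\Delta_i=\max_j\theta_j-\theta_i$, and let $\Delta_{\min}$ be the smallest positive gap. The regret is $R_\theta(T)=\sum_i\Delta_i\mathbb E N_i(T)$, where $N_i(T)$ counts the plays of $i$. Let $m_j(T)$ count the observations of $j$.

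For $b\ge1$, an algorithm has **order $b$** on a graph if, for some $C_0$,
$$R_\theta(T)\le C_0\log T/\Delta_{\min}^b\qquad\text{for all instances and all }T\ge2 .$$
If the horizon is known, the algorithm may depend on $T$, but $C_0$ may not.

Such algorithms exist and need no knowledge of the graph. If all $q_{ii}>0$, UCB (Auer et al. 2002) has order $1$ when each play is repeated until its own reward is seen. On any observable graph the following rule has order $2$. Play in round robin, except when the interval $\hat\theta_k\pm\sqrt{8\log t/m_k}$ of one arm lies above all the others, in which case play that arm. The intervals fail with summable probability, and $O(\log T/\Delta_{\min}^2)$ observations of each arm separate them.

Throughout,
$$\kappa=\begin{cases}b+\frac12&\text{for anytime algorithms,}\\ b+\frac32&\text{for a known horizon,}\end{cases}\qquad h(t)=\max\{3,\ \log t-\kappa\log\log t\},$$
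with $h(1)=h(2)=3$. The function $h$ is nondecreasing.

**The exploration program.** Label the best arm $1$, and put $A_j=\Delta_j^2/2$ and $A_{\min}=\Delta_{\min}^2/2$. The arms in $F=\{k:q_{1k}>0\}$ can be observed at no cost. Let $H=V\setminus F$. Define $v_k(c)=0$ for $k\in F$ and $v_k(c)=1/\sum_l q_{lk}c_l$ for $k\in H$. Then
$$c^*=\min\big\{\langle\Delta,c\rangle:\ c\in[0,\infty)^{V\setminus\{1\}},\ \ v_1(c)+v_j(c)\le A_j\ \ \forall j\ne1\big\}.\tag{1}$$
We also use (1) with arbitrary real means and an arbitrary nonnegative matrix $q$, with $F$ specified separately. A solution multiplied by $1+\xi$ remains feasible for nearby data. Hence, for fixed $F$, the value is continuous and limits of solutions are solutions.

Put $\beta_1(u)=1/u$ and $\beta_j(u)=1/(A_j-u)$. Inner products involving $w$ run over $H$. By linear programming duality,
$$\Phi(u):=\min\Big\{\langle\Delta,c\rangle:c\ge0,\ \sum_lq_{lk}c_l\ge\beta_k(u)\ \forall k\in H\Big\}=\max\big\{\langle w,\beta(u)\rangle:w\ge0,\ \langle q_l,w\rangle\le\Delta_l\ \forall l\neq1\big\}.\tag{2}$$
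Taking $u=v_1(c)$ shows that $c^*=\min_{0\le u\le A_{\min}}\Phi(u)$. From now on $u$ denotes the minimizer. If $1\in F$, we take $u=0$. If $1\in H$, then $\Phi$ is a finite maximum of strictly convex functions, so $u$ is unique and equals $v_1(c)$ for every solution $c$.

The function $D(w)=\inf_{0<u'<A_{\min}}\langle w,\beta(u')\rangle$ is concave, and it is at most $c^*$ at every dual feasible $w$. A **price vector** is a dual feasible $w$ with $D(w)=c^*$. One exists, because the subgradients of $\Phi$ at $u$ are the slopes $\langle w,\beta'(u)\rangle$ of the optimal dual solutions. Define
$$\zeta_l=\Delta_l-\langle q_l,w\rangle\ge0,\qquad x_j=\theta_1-2u/\Delta_j .$$
Here $\zeta_l$ is the cost of playing $l$ minus the value of what it reveals. The point $x_j$ is where the means of $1$ and $j$ meet in the hardest alternative.

Call $\theta$ **regular** for the graph if the following hold.

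* **(R1)** Its coordinates are distinct.
* **(R2)** For data near $(\theta,q)$, with $F$ fixed, the solution $c$ and the price vector $w$ are unique, and $c,w,u$ are analytic in the data. The support $S$ of $c$ is constant, and $\zeta_l>0$ for $l\notin S\cup\{1\}$.
* **(R3)** If $1\in H$, then $\partial x_j/\partial\theta_j\ne0$ for all $j\ne1$.

**Lemma 1.** *For every observable graph, the regular vectors form an open subset of $(0,1)^K$ of full measure.*

The proof is in Appendix B.

**Unknown graphs.** Let $\mathcal N$ be either the product laws on subsets of $V$ (one-step triggering) or all laws (unstructured feedback, which includes cascades). Let $\mathcal G$ be either all observable graphs with every $\nu_i\in\mathcal N$, or those that also have every $q_{ii}>0$. When the graph is unknown, the learner knows only $\mathcal G$. For regular $\theta$, define
$$I(\nu',w,d)=\inf\{\mathrm{KL}(\nu',\nu''):\nu''\in\mathcal N,\ \langle q(\nu''),w\rangle\ge d\},\qquad I_l=I(\nu_l,w,\Delta_l),$$
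$$g=\sum_{l\notin S\cup\{1\}}\frac{\zeta_l}{I_l},\tag{3}$$
with $\inf\emptyset=\infty$ and $1/\infty=0$.

## 3 Asymptotic Lower Bounds

In this section rewards are Gaussian with unit variance, and $L=\log T$. Since arm $1$ reveals nothing in $H$,
$$R_\theta(T)=\sum_{l\ne1}\zeta_l\,\mathbb EN_l(T)+\mathbb E\langle w,m(T)\rangle.\tag{4}$$
We bound the last term for every algorithm, and the sum for algorithms that must learn the graph.

Suppose $\theta_1>\theta_2>\dots>\theta_K$. Let $J=H\setminus\{1\}$, together with arm $2$ if $u=A_2$. The latter can happen only when $1\in H$ and $2\in F$. For $j\in J$, obtain $\theta^j$ from $\theta$ by setting coordinates $1$ and $j$ to $x_j$. This changes only coordinates in $H$. Put $K_j(m)=\sum_km_k(\theta_k-\theta^j_k)^2/2$.

**Lemma 2.** *There are $\lambda_j\ge0$ with $\sum_{j\in J}\lambda_j=c^*$ and $\sum_{j\in J}\lambda_jK_j(m)=\langle w,m\rangle$ for all $m$.*

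**Proof.** We have $K_j(m)=\big(m_1u^2+m_j(A_j-u)^2\big)/A_j$. For $j\in H\setminus\{1\}$ take $\lambda_j=w_jA_j/(A_j-u)^2$. This settles the case $1\in F$.

If $1\in H$, then $u$ minimizes $\langle w,\beta(\cdot)\rangle$ on $(0,A_2]$. Hence
$$\frac{w_1}{u^2}=\sum_{j\in H\setminus\{1\}}\frac{w_j}{(A_j-u)^2}+\gamma,$$
where $\gamma\ge0$, and $\gamma=0$ unless $u=A_2$. In that case set $\lambda_2=\gamma u$. The coefficient of $m_1$ is then $w_1$, and $\sum_j\lambda_j=\langle w,\beta(u)\rangle=c^*$. ∎

Define $\theta^{j,\epsilon}$ from $\theta^j$ by raising coordinate $j$ by $\epsilon$ if $j\in H$, and lowering coordinate $1$ by $\epsilon$ otherwise. Since $u\le A_2$, we have $x_j\ge\theta_2$. For small $\epsilon$, the new instance therefore has best arm $j$ and $\Delta_{\min}=\Delta_1=\epsilon$. The shifted coordinate of $\theta^j$ already differs from that of $\theta$, so the analogue $K_j^\epsilon$ of $K_j$ satisfies
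$$K^\epsilon_j(m)\le(1+C\epsilon)K_j(m).\tag{5}$$
These facts hold uniformly on compact sets of regular vectors.

Let $E_T$ be the event that arm $1$ is played at least $T/4$ times in $(T/2,T]$. For an algorithm of order $b$,
$$\mathbb P_\theta(E_T^c)\le CL/T,\qquad \mathbb P_{\theta^{j,\epsilon}}(E_T)\le CL\epsilon^{-b-1}/T.\tag{6}$$

### 3.1 Lower Bound for Known Graphs

**Theorem 3.** *Fix an observable graph, an algorithm of order $b$, and a compact set $B$ of regular vectors. Let*
$$\mathcal V_T(x)=\mathrm{vol}\{\theta\in B:R_\theta(T)<c^*(\theta)(h(T)-x)\}.$$
*There is $C$ such that, for all $x\ge0$:*

1. *for a known horizon, $\mathcal V_T(x)\le Ce^{-x}$ for all large $T$;*
2. *for an anytime algorithm, $\frac1n\sum_{r=n+1}^{2n}\mathcal V_{2^r}(x)\le Ce^{-x}$ for all large $n$.*

*In both cases, almost every $\theta$ satisfies*
$$\limsup_{T\to\infty}\big[R_\theta(T)-c^*(\log T-\kappa\log\log T)\big]>-\infty .$$
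*All these statements also hold with $\mathbb E\langle w,m(T)\rangle$ in place of $R_\theta(T)$.*

**Proof.** By (4), it suffices to treat $\mathbb E\langle w,m(T)\rangle$. We may assume that $B$ is a small cube with the means ordered as above, and that $H\ne\emptyset$. Fix $j$ and let $B_j=\{\theta\in B:j\in J\}$. Put $k=j$ if $1\in F$, and $k=1$ otherwise. By (R3), the map
$$\theta\mapsto\big(\theta_k,\ x_j,\ (\theta_l)_{l\ne1,j}\big)\tag{7}$$
is injective on $B$, with Jacobian bounded away from zero. The alternative $\theta'=\theta^{j,\epsilon}$ depends only on the last $K-1$ of these coordinates.

*Arm $k$ is observed often.* Let $E'=E_T\cap\{m_k(T)\ge L/4\}$. Change only coordinate $k$ of $\theta$ to get an instance $\theta''$ in which arm $1$ is suboptimal and $\Delta_{\min}$ is bounded below. Then $\mathbb P_{\theta''}(E_T)\le CL/T$.

For $\Lambda=d\mathbb P_\theta/d\mathbb P_{\theta''}$, the variable $\Lambda^2e^{-m_k(\theta_k-\theta_k'')^2}$ has mean one under $\theta''$. By Cauchy–Schwarz, $\mathbb P_\theta(E_T\setminus E')\le(T^{1/4}\cdot CL/T)^{1/2}$. Hence $\mathbb P_\theta(E')\ge1-C/L$.

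*Change of measure.* On $E'$, let $\bar\theta$ be the mean of the first $\lceil L/4\rceil$ observations of $k$. Put
$$Y=\mathbf 1_{E'}\,e^{-\sqrt L|\bar\theta-\theta_k|},\qquad G_j(\theta,T)=\mathbb E_{\theta'}Y .$$
Since $\mathbb E_\theta[\sqrt L|\bar\theta-\theta_k|;E']\le2$, we have $\mathbb E_\theta\log(1/T+Y)\ge-C$. The variational inequality $\mathrm{KL}(P,P')\ge\mathbb E_Pf-\log\mathbb E_{P'}e^f$ now gives
$$\mathbb E_\theta K_j^\epsilon(m(T))=\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\ge L-C-\log\big(1+TG_j(\theta,T)\big).\tag{8}$$
Integrate in the coordinates (7), over $\theta_k$ first. This gives
$$\int_{B_j}TG_j\,d\theta\le\frac C{\sqrt L}\int T\,\mathbb P_{\theta'}(E_T)\,d\theta',\tag{9}$$
where $\theta'$ ranges over a bounded $(K-1)$-dimensional set of alternatives.

For a known horizon, take $\epsilon=1/L$. By (6), the right side of (9) is at most $CL^{b+3/2}=CL^\kappa$.

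For an anytime algorithm, take $\epsilon=1/n$ and $T=2^r$ with $n<r\le2n$. The windows $(T/2,T]$ are disjoint, so
$$\sum_T\frac{\epsilon T}4\,\mathbb P_{\theta'}(E_T)\le R_{\theta'}(4^n)\le Cn^{b+1}.$$
Since $L\asymp n$, the average of (9) over these $n$ horizons is at most $Cn^{b+1/2}=Cn^\kappa$.

By Markov's inequality, $1+TG_j\le e^xL^\kappa$ for all $j\in J$, outside a set of volume (respectively, average volume) $Ce^{-x}$. Outside this set, (5) and (8) give $\mathbb E K_j(m(T))\ge h(T)-x-C$. Lemma 2 then proves both items.

By Fatou's lemma, the set on which the difference in the last claim tends to $-\infty$ has volume at most $\liminf_T\mathcal V_T(x)\le Ce^{-x}$ in $B$. Let $x\to\infty$ and apply Lemma 1. ∎

### 3.2 Lower Bound for Unknown Graphs

Call an algorithm **graph-consistent** if, for every graph in $\mathcal G$ and almost every $\theta$, we have $(R_\theta(T)-c^*\log T)_+=o((\log T)^\eta)$ for all $\eta>0$. This includes every algorithm whose second term is $O(\log\log T)$ almost everywhere on every graph.

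**Theorem 4.** *Suppose an algorithm is graph-consistent and has order $b$ on each graph in $\mathcal G$. Then, for every graph in $\mathcal G$ and almost every $\theta$,*
$$\limsup_{T\to\infty}\frac{R_\theta(T)-c^*\log T}{\log\log T}\ge g-\kappa c^* .$$

**Proof.** By (4) and Theorem 3, it suffices to prove that $\liminf_T\mathbb EN_l(T)/\log L\ge1/I_l$ for $l\notin S\cup\{1\}$.

Fix a countable dense set of full-support laws in $\mathcal N$. Almost every $\theta$ is regular and satisfies the graph-consistency bound for every graph obtained by replacing one $\nu_l$ with one of these laws. Fix such a $\theta$, and such a replacement $\nu'$ with $\langle q'_l,w\rangle>\Delta_l$. Primes refer to $\nu'$, which has the same set $H$.

Since $c_l=0$, the solution $c$ stays feasible, so $c^{*\prime}\le c^*$. Equality would give $w'=w$ by Lemma 9(a), although $w$ is not dual feasible for $\nu'$. Thus $c^{*\prime}<c^*$.

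Run the algorithm on $(\theta,\nu')$, and take $\epsilon=1/L$. Consider any alternative $\theta^{j,\epsilon}$, built from the program of either graph. The log-likelihood ratio of $\theta$ against it is $K_j^\epsilon(m)+Y_j$, where $Y_j$ is centered. Only arms in $H$ are moved, and these are observed $O(L)$ times in expectation. Hence $\mathbb E'K_j(m)\le CL$ and $\mathbb E'Y_j^2\le CL$.

By (6) and a change of measure, this ratio is below $L-(b+3)\log L$ with probability at most $C/L$. Together with (5), this gives
$$K_j(m)\ge L-Y_j-U_j,\qquad U_j\ge0,\quad\mathbb E'U_j\le C\log L .$$
Also, $\langle w,m\rangle-\sum_iN_i\langle q_i',w\rangle$ is centered with second moment $O(L)$, and the same holds for $w'$. Apply Lemma 2 once with $w'$ and once with $w$:
$$\langle\Delta,N\rangle\ge c^{*\prime}L-Y'-U',\qquad\langle\Delta,N\rangle+\|w\|_1N_l\ge c^*L-Y-U .$$
Here $Y,Y'$ are centered with second moments $O(L)$, and $U,U'\ge0$ have means $O(\log L)$.

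Let $\delta=(c^*-c^{*\prime})/2$ and $\mathcal A=\{\|w\|_1N_l\le\delta L\}$. The variable $\langle\Delta,N\rangle-c^{*\prime}L+Y'+U'$ is nonnegative, and on $\mathcal A$ it is at least $\delta L-|Y|-|Y'|-U$. Taking expectations and using graph-consistency,
$$L^{o(1)}\ge\delta L\,\mathbb P'(\mathcal A)-C\sqrt{L\,\mathbb P'(\mathcal A)}-C\log L .$$
Hence $\mathbb P'(\mathcal A)\le L^{-1+o(1)}$.

Under the original graph, we need only consider horizons with $\mathbb EN_l\le\log^2L$, and along these $\mathbb P(\mathcal A)\to1$. Data processing gives
$$\mathbb EN_l\cdot\mathrm{KL}(\nu_l,\nu_l')\ge\mathbb P(\mathcal A)\log\frac1{\mathbb P'(\mathcal A)}-\log2\ge(1-o(1))\log L .$$
Take the infimum over $\nu_l'$, using Lemma 9(b). ∎

## 4 Algorithm and Analysis

The algorithm combines an exploration procedure, a test, and an arbitrary anytime algorithm $\mathcal B$ of order $b$. The exploration procedure and $\mathcal B$ each use only their own observations.

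From here on, all counts refer to the exploration procedure. Arm $l$ has been played $s_l$ times, of which $N_l$ were tracking plays. Arm $k$ has been observed $m_k$ times, with sample mean $\hat\theta_k$. The leader $\hat\imath$ is the unique maximizer of $\hat\theta$, and
$$Z=\min_{j\ne\hat\imath}\frac{\hat A_j}{1/m_{\hat\imath}+1/m_j}.$$
If there is a tie or an unobserved arm, there is no leader and $Z=0$. All other ties are broken by a fixed measurable rule.

> **Algorithm 1.** At round $t$, let $n$ be the number of completed exploration steps. Let $h=h(t)$, or $h=h(T)$ if the horizon is known.
> * If $\mathrm{Test}(h)$ passes, play $\hat\imath$.
> * Otherwise, if $n<h^{9/8}$, run exploration step $n+1$.
> * Otherwise, play one round of $\mathcal B$.
>
> **Exploration step $n$.**
> 1. *Tracking.* Let $\hat c$ be the plug-in solution at the end of the previous step. Play the arm in its support that minimizes $N_l/\hat c_l$. If $\hat c$ is zero or undefined, play the leader, or any arm if there is none.
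> 2. *Forcing.* If $\min_km_k<\sqrt n$, play every arm once.
> 3. *Free observations.* If $Z\ge n^{1/4}$, play the current leader $n^2$ times.
> 4. *Probing.* While some arm is neither trusted nor cleared, play it.

### 4.1 Known Graph Case

Here every arm is **trusted**, so line 4 does nothing. Put $\tilde q=q$ and $\hat F=\{k:\tilde q_{\hat\imath k}>0\}$. In step $n$ let
$$\rho_k=\frac{m_k}{\sum_l\tilde q_{lk}N_l},\qquad\hat q_{lk}=\rho_k\tilde q_{lk},$$
where $\rho_k$ is reset to $1$ if it is undefined or if $|\rho_k-1|>n^{-1/5}$. The **plug-in program** is (1) with data $(\hat\theta,\hat q,\hat F)$, restricted to trusted arms. It is defined when there is a leader and it is feasible. Its solution and price vector are $\hat c$ and $\hat w$. The factor $\rho_k$ lets the allocation respond to the realized graphs.

The test compares the empirical split $Z/m_{\hat\imath}$ with the optimal one. Let $\hat S$ be the support of $\hat c$, and call $(\hat\imath,\hat F,\hat S)$ the pattern. For a fixed pattern, restrict (1) to $\hat S$ and regard $u$ and $x_j$ as functions of $\omega=(\theta,(q_{lk})_{l\in\hat S,k\notin\hat F})$. Let $\tilde\omega$ be the value of $\omega$ given by $(\hat\theta,\tilde q)$.

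The **condition number** $\chi$ is the least positive integer for which the following hold at all $\omega$, with nonnegative matrix entries, within sup-distance $2/\chi$ of $\tilde\omega$.

* Arm $\hat\imath$ is best, and all other gaps are at least $1/\chi$.
* If $\hat\imath\notin\hat F$, the restricted program is feasible. Moreover, for every $j\notin\hat F\cup\{\hat\imath\}$, both $u$ and $A_j-u$ are at least $1/\chi$, the function $x_j$ is $\chi$-Lipschitz, and moving $\theta_j$ alone by $y$ moves $x_j$ by at least $|y|/\chi$.

Set $\chi=\infty$ if no such integer exists, if $\hat c$ is undefined, or if $\hat\theta\notin[0,1]^K$. Then $\mathrm{Test}(h)$ **passes** if either $Z\ge h+h^{1/3}$, or
$$Z\ge h+\chi+h\Big(\frac Z{m_{\hat\imath}}-u(\tilde\omega)\Big)^2,\qquad m_k\ge\chi^2h^2\ \ (k\in\hat F),\qquad s_l\ge h/\chi\ \ (l\in\hat S).\tag{10}$$

**Theorem 5.** *Let the graph be known and observable, with one-step or cascade triggering, and let $\mathcal B$ have order $b$ on it. Then Algorithm 1 has order $b$. If (1) has a unique solution, then $R_\theta(T)\le c^*\log T+o(\log T)$. If $\theta$ is regular, then*
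$$R_\theta(T)\le c^*(\log T-\kappa\log\log T)+O(1).$$

The proof is in Appendix A. It shows that the test errs with probability $O(\sqrt h\,e^{-h})$, and that exploration passes the test at expected cost $c^*h+O(1)$.

### 4.2 Unknown Graph Case

Let $\hat\nu_l$ be the empirical law of the sets revealed by $l$, and put $\tilde q_l=q(\hat\nu_l)$, or $\tilde q_l=0$ if $s_l=0$. In step $n$, arm $l$ is **trusted** if $s_l\ge\sqrt n$. An arm $l\neq\hat\imath$ is **cleared** if the plug-in program is defined, $s_l>\sqrt{\log n}$, and
$$s_l\,I(\hat\nu_l,\hat w,\hat\Delta_l)>\log n+2\log\log(n+2)+(2^K+2)\log(s_l+1).\tag{11}$$
Thus an arm is cleared when the data show that its observations are not worth its gap. Everything else is unchanged.

**Theorem 6.** *Let $\mathcal B$ have order $b$ on each graph in $\mathcal G$, without knowing the graph. Then so does Algorithm 1. If (1) has a unique solution, then $R_\theta(T)\le c^*\log T+o(\log T)$. If $\theta$ is regular, then*
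$$R_\theta(T)\le c^*\log T+\big(g-\kappa c^*+o(1)\big)\log\log T .$$

In particular the algorithm is graph-consistent, and it matches Theorem 4. The proof is also in Appendix A.

### 4.3 Discussions

For Gaussian rewards, the program of Li et al. (2020) requires $v_1\le A_{\min}$ and $v_j\le A_j$ separately. Hence $c_{\rm LP}\le c^*\le2c_{\rm LP}$, and $c^*=c_{\rm LP}$ when the best arm can observe itself. The factor $2$ occurs when $K=3$ and only the worst arm reveals anything, showing each arm with probability $p$. Theorem 5 contains neither the factor $4$ nor an additional term $\log T\sum_i\Delta_i/p$.

The constant $g$ can be positive. Take three arms with self-loops, let $p_{22}=p$, and let $(1,3)$ be the only other edge. Then $H=S=\{2\}$, $w_2=\Delta_2/p$ and $c^*=2/(p\Delta_2)$. If $p\Delta_3<\Delta_2$, then
$$g=\frac{\Delta_3}{-\log(1-p\Delta_3/\Delta_2)}.$$
This is the cost of checking that arm $3$ is not a cheaper way to observe arm $2$.

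Some uniformity over instances is necessary for a second-order lower bound. Theorem 5 applies with arbitrarily large $b$. So when $c^*>0$, consistency alone allows an arbitrarily negative coefficient of $\log\log T$.

Theorem 5 uses the exact matrix $q$, which is #P-hard to compute for cascades. Theorem 6 avoids this computation at a cost of $O(\log\log T)$. We make no claim about running time, and the remainder terms depend on the instance and the graph.

## 5 Conclusion and Future Work

At almost every instance, we determined the optimal regret up to an additive constant for known graphs, and up to $o(\log\log T)$ for unknown one-step or unstructured feedback. We did not determine the second term on the exceptional null set. Also, a learner who knows that an unknown graph is a cascade can share information between arms and may pay less than $g$. Its exact price remains open.

## Appendix A. Proofs of the Upper Bounds

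We prove Theorems 5 and 6 together. The exploration procedure does not depend on $t$ or $h$, so we regard it as running forever. *State $n$* is its state after step $n$, by which time it has made at most $Cn^3$ plays. The successive observations of an arm are i.i.d., as are the successive sets that an arm reveals. Unmarked norms are sup norms. Until we fix an instance, constants depend only on the graph, $b$ and $C_0$.

A union bound over the sample sizes of the leader and of the best arm gives, for $y>0$,
$$\mathbb P(\text{during the first }n\text{ steps, some suboptimal leader has }Z\ge y)\le Cn^6e^{-y}.\tag{12}$$

**Lemma 7.** *Let arm $i$ have gap $\epsilon>0$, and let $h\ge3$. The probability that $\mathrm{Test}(h)$ passes with leader $i$ at some state $n\le h^2$ is at most*
$$C\sqrt h\,e^{-h}\big(e^{-\epsilon h}+e^{-h^{1/3}/2}\big).$$

**Proof.** By (12), it suffices to consider states that satisfy (10) and $Z<h+h^{1/3}$. At such states $Z\le2h$ and $\chi\le h$. Fix the pattern and the value of $\chi$. We prove the bound $\mathrm{poly}(\chi)\,e^{-\chi}\sqrt h\,e^{-h-\epsilon h}$, which can then be summed over patterns and over $\chi$.

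*A grid bound.* Let $\omega$ be the true parameter and $e=\tilde\omega-\omega$. Give the coordinate $\theta_k$ the count $m_k$. If the graph is unknown, give $q_{lk}$ the count $s_l/K$. If it is known, these coordinates have no error and are omitted. Write $m_r$ for the count of coordinate $r$. For each fixed $y$,
$$\Lambda_y=\exp\sum_r\frac{m_r}2\big[e_r^2-(\tilde\omega_r-y_r)^2\big]$$
is a nonnegative supermartingale started at $1$. For the graph coordinates, this uses Hoeffding's bound $\mathbb Ee^{\langle\lambda,\mathbf 1_O-q_l\rangle}\le e^{K\|\lambda\|_2^2/8}$.

Take a grid through $\omega$ with meshes $\delta_r$, and round $\tilde\omega$ toward $\omega$ to a grid point $y$. Every bracket above is then nonnegative, and $|e_r|\ge|y_r-\omega_r|$. So for any weights $\bar m_r\le m_r$ with $\bar m_r\delta_r^2\le4$,
$$\log\Lambda_y\ge\mathcal E-C,\qquad\mathcal E:=\sum_r\bar m_re_r^2/2 .$$
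By Ville's inequality, it suffices to bound $\mathcal E$ below by a function of $y$, and to sum the resulting bounds on $e^{-\mathcal E}$ over the possible $y$.

Let $j$ be the best arm and $d=\hat\Delta_j\in[1/\chi,1]$. Then $e_i-e_j=d+\epsilon$.

*Case 1: one of $i,j$ lies in $\hat F$.* Call it $k$, and call the other $k'$. Use only these two coordinates, with
$$\bar m_k=\chi^2h^2,\quad\delta_k=\frac1{\chi h},\qquad\bar m_{k'}=\frac{2Z}{d^2},\quad\delta_{k'}=\frac1{\chi\sqrt h}.$$
We have $e_{k'}^2\ge2d|e_{k'}|-d^2\ge d^2+2d(\epsilon-|e_k|)$. With $z=\chi h|e_k|$, it follows that
$$\mathcal E\ge Z+2\epsilon h-4z+z^2/2\ge h+\chi+\epsilon h+z-13 .$$
Since $z\ge|y_k-\theta_k|/\delta_k$, the sum over $y_k$ contributes a constant. There are $O(\chi\sqrt h)$ possible values of $y_{k'}$.

*Case 2: neither lies in $\hat F$.* Put $\hat u=Z/m_i$ and $u=u(\tilde\omega)$. Then $|\hat u-u|\le1/(2\chi)$, since otherwise $Z\ge h+\chi+h/(4\chi^2)\ge h+h^{1/3}$. Use the mesh $\delta=(\chi h)^{-1/2}$ in every coordinate, and the weights
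$$\bar m_i=Z/\hat u=m_i,\qquad\bar m_j=Z/(\hat A_j-\hat u)\le m_j .$$
Both are at most $4\chi h$, and their sum is at least $8h$. Give the other means weight $h\le Z/\hat A_k\le m_k$, and give the graph coordinates weight $h/(K\chi)$.

Let $Y=(\bar m_ie_i+\bar m_je_j)/(\bar m_i+\bar m_j)$. Then
$$\frac{\bar m_ie_i^2+\bar m_je_j^2}2=Z\Big(1+\frac\epsilon d\Big)^2+\frac{\bar m_i+\bar m_j}2Y^2\ge h+\chi+\epsilon h+h\big[(\hat u-u)^2+\epsilon+Y^2\big].$$
Also
$$x_j(\tilde\omega)-\theta_i=Y+\epsilon\hat u/\hat A_j+2(\hat u-u)/d,$$
and the square of this is at most $12\chi^2$ times the last bracket. Since $|x_j(y)-x_j(\tilde\omega)|\le\chi\delta$, we obtain
$$\mathcal E\ge h+\chi+\epsilon h-1+\frac{h\,(x_j(y)-\theta_i)^2}{24\chi^2}+\frac h{2K\chi}\sum_{r\ne i,j}(y_r-\omega_r)^2 .$$

As $\delta\le1/\chi$, the properties defining $\chi$ hold within distance $1/\chi$ of every possible $y$. Fix all coordinates except $y_j$, and split the range of $y_j$ into $O(\chi)$ intervals of length $1/\chi$. On each interval, the possible values of $x_j(y)$ are $\delta/\chi$-separated. Hence the sum over $y_j$ contributes $\mathrm{poly}(\chi)$. Each coordinate $r\ne i,j$ contributes $O(\chi)$, and $y_i$ takes $O(\sqrt{\chi h})$ values. ∎

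**Regret from exploitation.** In the anytime case, $e^{-h}\le Ch^\kappa/t$. By Lemma 7, exploiting an arm of gap $\epsilon$ at round $t$ costs at most
$$\frac Ct\,\epsilon\,h^{b+1}\big(e^{-\epsilon h}+e^{-h^{1/3}/2}\big)\le\frac C{t\,\epsilon^b}$$
in expectation. The left side is summable in $t$ for fixed $\epsilon$. For a known horizon, all rounds together cost at most $C\epsilon h^{b+2}(e^{-\epsilon h}+e^{-h^{1/3}/2})$. In both cases, exploitation costs $O(\log T/\Delta_{\min}^b)$ uniformly, and $O(1)$ on each instance.

**The initial steps.** Let $W$ be the total number of suboptimal plays in line 3. By (12), all its moments are bounded uniformly over instances. The first $n$ steps contain at most $K(\sqrt n+1)$ probes, and they cost at most $Cn+W$.

Let $n_{lk}$ count the plays of $l$ that revealed $k$. Let $\Xi\ge1$ be the least number such that, at all times,
$$|\hat\theta_k-\theta_k|\le\Xi m_k^{-2/5},\qquad|n_{lk}-s_lq_{lk}|\le\Xi s_l^{3/5}.$$
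Sub-Gaussian tails and a union bound show that all moments of $\Xi$ are uniformly bounded. With $M_k=\sum_lq_{lk}s_l$, we have $|m_k-M_k|\le C\Xi M_k^{3/5}$.

For $s$ samples from $\nu_l$, the method of types gives $\mathbb P(s\,\mathrm{KL}(\hat\nu_l,\nu_l)>y)\le(s+1)^{2^K}e^{-y}$ (Cover and Thomas 2006, Ch. 11). Let $n_c$ be the least $n$ for which $s\,\mathrm{KL}(\hat\nu_l,\nu_l)$ is at most the right side of (11), for every $l$ and every sample size $s=s_l$. Then $\mathbb P(n_c>n)\le K/(n\log^2(n+2))$, so $\mathbb En_c\le C$. Put
$$n_0=C\big((\Xi/\Delta_{\min})^8+n_c\big),\qquad\text{so that}\quad\mathbb En_0\le C\Delta_{\min}^{-8}.$$
Let $q^\circ$ equal $\hat q$ on trusted rows and $q$ on the other rows.

**Lemma 8.** *Throughout every step $n\ge n_0$:*

1. *line 2 has been executed at most $C\sqrt n$ times, $m_k\ge\max(\sqrt n,M_k)/2$ for all $k$, and $\|\hat\theta-\theta\|\le C\Xi n^{-1/5}\le\Delta_{\min}/4$;*
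2. *$\hat\imath=1$, $\hat F=F$, and $m_k\ge n^3/C$ for $k\in F$;*
3. *$q/2\le q^\circ\le2q$ entrywise, and $\|q^\circ-q\|\le C\Xi n^{-1/5}$.*

*At the end of the step, $\hat c$ is defined and solves (1) for the data $(\hat\theta,q^\circ)$.*

**Proof.** If $n\ge C\Xi^5$, then $C\sqrt n$ executions of line 2 make every $m_k\ge\sqrt n$. So line 2 is skipped in some step between $n/2$ and $n-1$, and item 1 follows from the definition of $\Xi$.

The same argument applies from step $n_0/4$ on, and gives $Z\ge\Delta_{\min}^2\sqrt n/32\ge n^{1/4}$. Hence line 3 plays arm $1$ in all these steps, which gives item 2. Item 3 follows from the definitions of $\Xi$ and $\rho$, because zero entries of $q$ are estimated as zero.

At the end of the step, every arm is trusted or cleared. If the plug-in program were undefined, all arms would be trusted, and it would be feasible by item 3. Since $n\ge n_c$, every cleared arm has $\langle q_l,\hat w\rangle<\hat\Delta_l$. So $\hat w$ is dual feasible for $(\hat\theta,q^\circ)$, and it certifies that $\hat c$ is optimal there. ∎

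**The algorithm has order $b$.** Applying Theorem 3 to $\mathcal B$ and using the continuity of $c^*$ gives $c^*\le C_0/\Delta_{\min}^b$ on every instance.

The rounds given to $\mathcal B$ are determined by the exploration data, which are independent of the data of $\mathcal B$. These rounds therefore cost at most $C_0\log T/\Delta_{\min}^b$.

Let $h=h(T)$. There are at most $2h^{9/8}$ exploration steps. If $\Delta_{\min}\le h^{-1/8}$, they cost at most $Ch/\Delta_{\min}+W$. Otherwise $\mathbb En_0\le Ch$, and it remains to bound the tracking plays made from states $n\ge\max(n_0,h)$. These cost nothing if $H=\emptyset$.

If $H\neq\emptyset$, let $\ell=\min_{l:\hat c_l>0}N_l/\hat c_l$. By Lemma 8, $m_k\ge\frac\ell4\sum_l\hat q_{lk}\hat c_l$ for $k\in H$. The test has failed, so
$$\frac1{2h}\le\frac1Z\le\frac4\ell+\frac C{n^3\Delta_{\min}^2}\le\frac4\ell+\frac1{4h}.$$
Hence the arm played has $N_l\le16h\hat c_l$. If $c$ solves (1), then $8c$ is feasible for $(\hat\theta,q^\circ)$, so $\langle\Delta,\hat c\rangle\le24c^*$. These plays therefore cost at most $C(hc^*+1)$. This proves that the algorithm has order $b$.

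**The first-order bound.** From now on the instance is fixed, and constants may depend on it. Let $\tau$ be the first state that passes $\mathrm{Test}(h)$, where $h=h(T)$. Such a state also passes the test at every lower level, so at most $\tau$ steps are run.

If $H=\emptyset$, then $c^*=g=0$, and $Z\ge n^3/C$ after step $n_0$. Exploration costs at most $Cn_0+W$, plus $O(\sqrt{\log h})$ probes if the graph is unknown.

Suppose that $H\ne\emptyset$ and that the solution $c$ is unique. Put
$$|c|=\sum_lc_l,\qquad\alpha=c/|c|,\qquad\bar q_k=\sum_lq_{lk}\alpha_l,\qquad a=|c|\,h,$$
with $\alpha_1=0$. The arm tracked from state $n$ satisfies
$$N_l(n)\le n\,\hat c_l/|\hat c|.\tag{13}$$
Fix a small $\xi>0$. By Lemma 8 and continuity, $\hat c/|\hat c|$ is within $\xi$ of $\alpha$ once $n\ge C_\xi n_0$. Then (13) and $\sum_lN_l(n)=n$ give, after enlarging $C_\xi$,
$$\|N(n)/n-\alpha\|\le C\xi,\qquad Z\ge(1-C\xi)\,n/|c|\qquad(n\ge C_\xi n_0).\tag{14}$$
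Thus $\tau\le C_\xi n_0+(1+C\xi)|c|(h+h^{1/3})$. The expected cost of exploration is at most $(1+C\xi)c^*h+o(h)$, and $\xi$ is arbitrary.

In both cases, $Z\ge n/C$ for $n\ge Cn_0$. Algorithm $\mathcal B$ is used only when $Z<2h\le2n^{8/9}$ at the current level $h$, and this forces $\log t\le Cn_0$. By independence, its expected cost is at most $C\,\mathbb En_0=O(1)$.

The first-order claims follow. It remains to bound the cost of exploration when $\theta$ is regular and $H\ne\emptyset$.

**Auxiliary plays.** Let $P_l(n)$ count the plays of $l\ne1$ in lines 2–4 of the first $n$ steps. Put $\pi_l=1/I_l$ if the graph is unknown and $l\notin S\cup\{1\}$, and $\pi_l=0$ otherwise. Write $\omega=(\theta,(q_{lk})_{l\in S,k\in H})$, and let $\hat\omega_n$ be its estimate $(\hat\theta,\hat q)$ at state $n$.

By Lemma 8, (R2) and (14), the following hold from step $n_1=C(n_0+W^2)$ on.

* We have $\hat c=c(\hat\omega_n)$, with support $S$. In particular, $N_l\le n_1$ for $l\notin S$.
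* For $l\in S$, $N_l(n)/n$ is within $\alpha_l/10$ of $\alpha_l$.
* Line 2 is skipped, and the arms in $S\cup\{1\}$ are trusted.
* No $\rho_k$ with $k\in H$ is reset, because $|m_k-\sum_l\tilde q_{lk}N_l|\le C(\Xi n^{3/5}+W)$.

We claim that
$$\mathbb E\max_{a/8\le n\le2a}\|P(n)-\pi\log a\|=\begin{cases}O(1)&\text{for a known graph,}\\ o(\log a)&\text{for an unknown graph.}\end{cases}\tag{15}$$
If the graph is known or $l\in S$, then $P_l\le Cn_1$. Otherwise, Lemmas 8 and 9(a) show that $\hat w$ is within $C\Xi n^{-1/5}$ of $w$ throughout step $n>n_1$.

Fix $0<I'<I_l$. By lower semicontinuity, $I(\hat\nu_l,\hat w,\hat\Delta_l)$ exceeds a constant larger than $I'$ once $n\ge C_{I'}n_1$ and $s_l\ge s_0$. Here $s_0$ is the integrable sample size after which $\hat\nu_l$ stays in a fixed neighborhood of $\nu_l$. By (11),
$$P_l(n)\le\log n/I'+\sqrt{\log n}+C_{I'}(n_1+s_0).$$

Conversely, $l$ is trusted or cleared at every state, so $s_l\to\infty$. Lemma 9(b) gives $\limsup I(\hat\nu_l,\hat w,\hat\Delta_l)\le I_l$. Hence (11) implies $\liminf s_l/\log n\ge1/I_l$. So $P_l(n)/\log n\to\pi_l$ almost surely, and dominated convergence proves (15).

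**Linearization.** Let $X_n$ collect the following sums over the first $n$ tracking plays: the centered observed rewards of each $k\in H$, and the centered indicators that a play of $l$ revealed $k$. This is a martingale, and each coordinate has conditionally $1$-sub-Gaussian increments. Let $X_n'$ collect the same sums over the auxiliary plays. Define
$$Q=n_1+\max_{n\le2a}\frac{\|X_n\|^2}a+\max_{n\le2a}\|X'_n\|+\max_{a/8\le n\le2a}\|P(n)-\pi\log a\| .$$
By Doob's inequality, the second term has bounded mean, and the third has mean at most $C(\mathbb E\|P(\lfloor2a\rfloor)\|)^{1/2}$. So $\mathbb EQ$ obeys the bounds in (15).

Suppose that $a$ is large and $Q\le\gamma a$, for a small constant $\gamma$. For $n\in[a/8,2a]$, consider the errors $\hat\theta_k-\theta_k$, $\tilde q_{lk}-q_{lk}$ and $\rho_k-1$, where $k\in H$ and $l\in S$. Each is a ratio.

* Its denominator is $m_k$, $s_l$ or $\sum_l\tilde q_{lk}N_l$, and is at least $a/C$.
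* Its numerator is a fixed linear form in $X_n$ plus $O(Q)$. For $\rho_k$ there is the additional term $\log a\sum_l\pi_lq_{lk}$.

For $k\in F$, Lemma 8 gives $|\hat\theta_k-\theta_k|\le CQ/a$. Therefore both $\hat\omega_n$ and $\tilde\omega$ are within $C\sqrt{Q/a}$ of $\omega$.

For $l\in S$ and $n\in[a/4,2a]$, let $n'<n$ be the last state from which $l$ was tracked. Then $n'\ge n/2$, and (13) gives
$$N_l(n)\le1+n'\alpha_l(\hat\omega_{n'}).\tag{16}$$
Since the $N_l(n)$ sum to $n$, it follows that $N(n)=n\alpha+O(\sqrt{aQ})$. The denominators above are therefore $n\bar q_k$ or $n\alpha_l$, up to $O(\sqrt{aQ})$. Hence, on $[a/4,2a]$,
$$\hat\omega_n-\omega=\frac{\mathsf MX_n+\mathsf e\log a}n+O(Q/a).\tag{17}$$
Here $\mathsf M$ is a fixed linear map. The vector $\mathsf e$ has $\theta$-part zero and entries $\mathsf e_{lk}=q_{lk}\sum_{l'}\pi_{l'}q_{l'k}/\bar q_k$. Taylor's theorem gives fixed vectors $\phi_l,\phi$ and fixed numbers $\eta_l,\eta$ such that
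$$n\alpha_l(\hat\omega_n)=n\alpha_l+\langle\phi_l,X_n\rangle+\eta_l\log a+O(Q),\qquad\frac{n|c|}{|c(\hat\omega_n)|}=n+\langle\phi,X_n\rangle+\eta\log a+O(Q).\tag{18}$$

**The stopping time.** Let $\sigma$ be the first $n$ with $n+\langle\phi,X_n\rangle\ge a-\eta\log a$. For a small $\delta>0$, put
$$\Gamma=\sup_n\big(\|X_n-X_\sigma\|-\delta|n-\sigma|\big).$$
Lemma 10 gives $\mathbb E\Gamma=O(1)$. Work on the event $\{Q+\Gamma\le\gamma a\}$, on which $|\sigma-a|\le C\sqrt{aQ}\le a/2$. For $n\in[\sigma,2a]$, put $\mathcal D_n=Q+\Gamma+\delta(n-\sigma)$. The constants below do not depend on $\delta$.

By (16) and (18),
$$N_l(n)-n\alpha_l(\hat\omega_n)\le-(n-n')\alpha_l+C\|X_n-X_{n'}\|+CQ .$$
Moreover, $\|X_n-X_{n'}\|\le2\Gamma+2\delta(n-\sigma)+\delta(n-n')$. For small $\delta$, the right side of the display is therefore at most $C\mathcal D_n$. The left sides sum over $l\in S$ to at least $-CQ$. Hence
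$$|N_l(n)-n\alpha_l(\hat\omega_n)|\le C\mathcal D_n .\tag{19}$$
The overshoot at $\sigma$ is $O(1+\Gamma)$, so (18) also gives
$$n/|c(\hat\omega_n)|=h+(n-\sigma)/|c|+O(\mathcal D_n).\tag{20}$$

Let $\ell=\min_{l\in S}N_l/\hat c_l$. For $k\in H$, the definition of $\rho_k$ gives $m_k=\sum_l\hat q_{lk}N_l\ge\ell\sum_l\hat q_{lk}\hat c_l$. Hence $1/Z\le1/\ell+C/n^3$, and so $Z\ge\ell-C$. By (19) and (20), for small $\delta$,
$$Z\ge h+\frac{n-\sigma}{2|c|}-C(Q+\Gamma).\tag{21}$$

We now check the rest of (10). By (R2) and (R3), $\chi\le C$. The two conditions on counts hold as follows. We have $m_k\ge a^3/C\ge\chi^2h^2$ for $k\in F$. For $l\in S$ we have $s_l\ge h/C$. The constant in this last bound may exceed $\chi$, so in (10) we allow $\chi$ to be replaced by any larger integer. Every larger integer also has the properties that define $\chi$, and the proof of Lemma 7 sums over all integers with these properties. That lemma and the monotonicity of the test in $h$ therefore apply to the test read in this way. Take a sufficiently large constant value of $\chi$.

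If $1\in F$, then $u=0$ and $Z/m_1\le C/a^2$. If $1\in H$, then $m_k=n\bar q_k+O(\sqrt{aQ})$ for $k\in H$, so
$$\frac Z{m_1}=\min_j\frac{A_j\,v_1(c)}{v_1(c)+v_j(c)}+O\big(\sqrt{Q/a}\big)=u(\tilde\omega)+O\big(\sqrt{Q/a}\big).$$
The second equality holds because some constraint of (1) is tight and $v_1(c)=u$. In both cases the quadratic penalty in (10) is $O(Q)$. By (21), if $\gamma$ is small enough,
$$\tau\le\sigma+C(Q+\Gamma)\le2a .$$

**The cost of exploration.** Apply (19), (20) and (17) at $n=\sigma$. The tracking plays cost at most
$$h\langle\Delta,c(\hat\omega_\sigma)\rangle+C(Q+\Gamma)\le c^*h+\langle\phi',X_\sigma\rangle+\frac{\log a}{|c|}\,\partial_{\mathsf e}c^*+C(Q+\Gamma)$$
for a fixed vector $\phi'$.

The pair $(c,w)$ is a saddle point of $\langle\Delta,c\rangle-\sum_lc_l\langle q_l,w\rangle+D(w)$, and it varies continuously with $q$. Hence $\partial c^*/\partial q_{lk}=-c_lw_k$, which gives
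$$\partial_{\mathsf e}c^*=-|c|\sum_l\pi_l\langle q_l,w\rangle .$$
The auxiliary plays cost at most $\log a\sum_l\pi_l\Delta_l+CQ$. So the total cost of exploration is at most
$$c^*h+\log a\sum_l\pi_l\zeta_l+\langle\phi',X_{\sigma\wedge\lfloor2a\rfloor}\rangle+C(Q+\Gamma).\tag{22}$$

With a larger $C$, the bound (22) also holds when $Q+\Gamma>\gamma a$. In that case (14) bounds the cost by $C(a+n_1)\le C(Q+\Gamma)$, and the martingale term is $O(\sqrt{aQ})=O(Q+\Gamma)$.

The martingale term has mean zero, and $\log a=\log\log T+O(1)$. The sum $\sum_l\pi_l\zeta_l$ equals $0$ for a known graph and $g$ for an unknown one. Taking expectations in (22), and adding the $O(1)$ costs of exploitation and of $\mathcal B$, proves Theorems 5 and 6. ∎

## Appendix B. Proof of Lemma 1

Openness is clear from the definition. Let arm $1$ be best, and assume $H\ne\emptyset$, since otherwise $c=0$ and the claim is immediate.

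Write the linear program in (2) in standard form, with surplus variables. A basis $B$ corresponds to an invertible block $q_{S_BJ_B}$, where $S_B\subseteq V\setminus\{1\}$ and $J_B\subseteq H$. Its dual vector $w^B$ equals $q_{S_BJ_B}^{-1}\Delta_{S_B}$ on $J_B$, and is zero elsewhere.

The reduced cost of each nonbasic variable is a nonzero linear form in $\Delta$. Discard the null set on which one of these forms vanishes or two gaps coincide. The linear program then has a unique solution for every right side. The basic variables of a basis are linearly independent forms in the right side $\beta$. Let $\mathcal L$ be the finite set of all such forms.

If $1\in F$, then $\beta=(1/A_j)_{j\in H}$. For almost every $\theta$, no form in $\mathcal L$ vanishes at this point. The optimal basis is then primal and dual nondegenerate, so it remains optimal for nearby data. This gives (R2). From now on assume $1\in H$.

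**Step 1: coincidences are rare.** Treat $u$ as a free variable, and consider the equations
$$\text{(E1)}\ \ f(\beta(u))=0,\qquad\text{(E2)}\ \ u=A_k,\qquad\text{(E3)}\ \ \langle w^B,\beta'(u)\rangle=0,$$
where $f\in\mathcal L$, $k\in F$ and $S_B\ne\emptyset$. We claim that, for almost every $\Delta$, no $u$ with $\beta(u)>0$ satisfies two equations of different types, or two equations (E1) with nonproportional forms.

Use the coordinates $\beta\in(0,\infty)^H$ and $(A_k)_{k\in F}$ for $(\Delta,u)$. Then $u=1/\beta_1$, and $A_j=(\beta_1+\beta_j)/(\beta_1\beta_j)$ for $j\in H\setminus\{1\}$. An equation (E1) or (E2) defines a connected hypersurface $\Sigma$ of dimension $K-1$, or the empty set. If a second analytic equation does not hold identically on $\Sigma$, its zero set in $\Sigma$ projects to a null set of gap vectors. This settles all pairs that do not involve (E3).

Equation (E3) reads
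$$\sum_{l\in S_B}\psi_l\sqrt{2A_l}=0,\qquad\psi=(q_{S_BJ_B}^\top)^{-1}\beta'_{J_B}.$$
Since $\beta_1'=-\beta_1^2$ and $\beta_j'=\beta_j^2$, the vector $\psi$ is polynomial in $\beta$ and is never zero. We may assume that no two of the $A_l$ coincide on all of $\Sigma$, because otherwise $\Sigma$ itself projects to a null set. We show that no ratio $A_l/A_j$ with $l\neq j$ is a square in the field $\mathbb F$ of rational functions on $\Sigma$. This is clear if $A_l$ or $A_j$ is a free coordinate on $\Sigma$.

In case (E2), $\beta$ is unconstrained and $A_k=1/\beta_1$. Each remaining ratio contains some factor $\beta_1+\beta_j$ to an odd power, so it is not a square.

In case (E1), $\beta$ ranges over the hyperplane $f=0$, and
$$\frac{A_l}{A_j}=\frac{(\beta_1+\beta_l)\,\beta_j}{(\beta_1+\beta_j)\,\beta_l}.$$
If this is a square, the four linear forms split into two pairs that are proportional on $\Sigma$, with positive factors. The two resulting linear relations must both be multiples of $f$. There are three possible pairings.

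* If $\beta_1+\beta_l\propto\beta_l$ and $\beta_1+\beta_j\propto\beta_j$, then $f\propto\beta_1$. This is impossible, since $\beta_1>0$.
* If $\beta_1+\beta_l\propto\beta_j$ and $\beta_1+\beta_j\propto\beta_l$, then both factors equal $-1$. This is also impossible.
* If $\beta_1+\beta_l\propto\beta_1+\beta_j$ and $\beta_l\propto\beta_j$, then $\beta_l=\beta_j$ on $\Sigma$. This gives $A_l=A_j$, which was excluded.

Square roots of elements whose pairwise ratios are nonsquares are linearly independent over $\mathbb F$. To see this, divide a linear relation by one of the roots and take the trace to $\mathbb F$; all other terms have trace zero. We apply this inside the fraction field of the analytic functions on $\Sigma$. Since $\psi\ne0$, (E3) does not hold identically, and the claim follows.

**Step 2: (R2).** Let $u$ again be the minimizer. Suppose first that the optimal basis at $u$ is nondegenerate. It remains optimal nearby, so $\Phi$ is locally analytic with $\Phi''>0$. If $u<A_{\min}$, the implicit function theorem applies to (E3). If $u=A_{\min}$, then (E2) holds, so (E3) fails. Thus $\Phi'(u)<0$, and $u=A_{\min}$ for all nearby data. In both cases $c$ and $w$ are given by this basis, and (R2) holds.

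Suppose now that the basis is degenerate, so that (E1) holds. By Step 1, $u<A_{\min}$, the solution has exactly $|H|-1$ positive variables, and (E3) fails for every basis. The functions $f(\beta(\cdot))$ are analytic, so there are bases $B^-$ and $B^+$ that are optimal just to the left and just to the right of $u$. Both contain the positive variables. Their dual vectors $w^-$ and $w^+$ satisfy
$$\langle w^-,\beta'(u)\rangle<0<\langle w^+,\beta'(u)\rangle .$$
In particular $B^-\ne B^+$, and the optimal dual solutions form the segment $[w^-,w^+]$.

The equation $\langle w^+-w^-,\beta(u)\rangle=0$ says that $\beta(u)$ lies in the span of the columns of the positive variables. Its derivative in $u$ is positive, so it has an analytic root for nearby data. At that root both bases are still optimal, and their slopes still have opposite signs. The root is therefore the minimizer.

The price vector is the unique point of the segment with slope zero, and it is an interior point. Each $l\notin S\cup\{1\}$ is nonbasic in $B^-$ or in $B^+$, so $\zeta_l>0$. This proves (R2).

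**Step 3: (R3).** By Step 2, near almost every $\theta$ the function $u$ is analytic and satisfies one fixed equation among (E1)–(E3). Suppose that $\partial x_j/\partial\theta_j$ vanishes on a set of positive measure. By analyticity it then vanishes on a ball. Along a segment in this ball on which only $y=\Delta_j$ varies, we have $u=ry/2$ for a constant $r>0$.

This excludes (E2), under which $u$ is constant or equal to $y^2/2$. So $u<A_{\min}$, which gives $r<\Delta_{\min}$. Along the segment,
$$\beta_1=\frac2{ry},\qquad\beta_j=\frac2{y(y-r)},\qquad\beta_k=\frac2{\Delta_k^2-ry}\quad(k\ne1,j).$$
Each $\beta_k$ with $k\ne1$ has a nonzero pole, at $r$ or at $\Delta_k^2/r$, that no other shares.

Equation (E1) is linear in the $\beta_k$, with constant coefficients. Equation (E3) is linear in the $\beta_k^2$, with coefficients that are affine in $y$. In either case, the poles force the coefficients with $k\ne1$ to vanish identically, and then the coefficient with $k=1$ vanishes too. This contradicts $f\ne0$ or $w^B\ne0$. ∎

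## Appendix C. Technical Lemmas

**Lemma 9.** *Let $\theta$ be regular.*

*(a) If $w'\ge0$ satisfies the dual constraints of the arms in $S$, and $D(w')\ge c^*$, then $w'=w$. The same holds for nearby data.*

*(b) The function $I$ is lower semicontinuous. For $l\notin S\cup\{1\}$ we have $I_l>0$, and $I_l$ is unchanged if the infimum is restricted to full-support laws with $\langle q(\nu''),w\rangle>\Delta_l$.*

**Proof.** (a) The other constraints are slack at $w$, and $D$ is concave. So $(1-t)w+tw'$ is a price vector for small $t>0$, and uniqueness gives $w'=w$.

(b) Lower semicontinuity follows from the compactness of $\mathcal N$ and the lower semicontinuity of KL. Positivity follows from compactness and $\zeta_l>0$.

Suppose $\|w\|_1\le\Delta_l$. An admissible law exists only in the case of equality, and it then always reveals the whole support of $w$. The law $\nu_l$ does not, since $\zeta_l>0$. So both infima are infinite.

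Suppose $\|w\|_1>\Delta_l$. Modify an admissible law by adding each arm to the revealed set independently with probability $t$. The new law lies in $\mathcal N$ and satisfies the strict inequality, and its divergence from $\nu_l$ increases by at most $-K\log(1-t)$. Finally, full-support laws are dense in $\mathcal N$, and $\mathrm{KL}(\nu_l,\cdot)$ is continuous where it is finite. ∎

**Lemma 10.** *Let $X_n\in\mathbb R^d$ be a martingale with $X_0=0$, each of whose coordinates has conditionally $1$-sub-Gaussian increments. Let $Y_n=n+\langle\phi,X_n\rangle$ and $\sigma=\min\{n:Y_n\ge a\}$. For every $\delta>0$,*
$$\mathbb E\sup_{n\ge0}\big(\|X_n-X_\sigma\|-\delta|n-\sigma|\big)\le C(d,\phi,\delta),$$
*uniformly in $a$.*

**Proof.** For a finite stopping time $s$, put $\Gamma_s(\delta')=\sup_{k\ge0}(\|X_{s+k}-X_s\|-\delta'k)$. Ville's inequality gives
$$\mathbb P(\Gamma_s(\delta')>x\mid\mathcal F_s)\le2d\,e^{-2\delta'x}.\tag{23}$$
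In particular $\sigma$ is finite, and (23) with $s=\sigma$ handles the indices $n\ge\sigma$.

The expected number of visits of $Y$ to any unit interval is bounded. Indeed, if $s$ is the first visit, then a visit at time $s+k$ requires $k\le1+\|\phi\|_1\|X_{s+k}-X_s\|$. With $\delta'=1/(2\|\phi\|_1+1)$, this gives $k\le2+2\|\phi\|_1\Gamma_s(\delta')$.

Now suppose that $n<\sigma$ and $z:=\|X_\sigma-X_n\|>x+\delta(\sigma-n)$ for some $x\ge0$. Then
$$0<a-Y_n\le Y_\sigma-Y_n\le(1/\delta+\|\phi\|_1)\,z .$$
Hence $\Gamma_n(\delta/2)>(z+x)/2\ge x/2+c_1(a-Y_n)$ for a constant $c_1>0$. By (23), the probability that such an $n$ exists is at most
$$2d\,e^{-\delta x/2}\ \mathbb E\sum_n\mathbf 1\{Y_n<a\}\,e^{-\delta c_1(a-Y_n)}\le Ce^{-\delta x/2},$$
where the last step uses the bound on visits. Integrating over $x$ completes the proof. ∎
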